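\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}

\title{A short proof of superlinear convergence for an inexact
Levenberg--Marquardt method under H\"older metric subregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Symoens, Rahimi, and Ahookhosh
on the local superlinear convergence of an inexact Levenberg--Marquardt (LM)
method for H\"older metrically subregular mappings with H\"older continuous
gradient. The proof rests on one orthogonality identity, which bounds both the
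length of the computed direction and its linearized residual. No estimate of an
inverse matrix and no comparison with the exact LM direction is needed. We
recover the full parameter range, the order, the radius of convergence, and the
explicit constants, one of which is misprinted in the original statement. The
same identity also yields a sharper order of convergence.

\medskip\noindent
\textbf{Keywords} Nonlinear equations, Inexact Levenberg--Marquardt method,
H\"older metric subregularity, Superlinear convergence.

\noindent
\textbf{Mathematics Subject Classification} 65H10, 65K05, 90C30.
\end{abstract}

\section{Introduction}

We are concerned with the iterative solution of
\begin{equation}\label{eq:system}
F(x)=0
\end{equation}
for a continuously differentiable mapping $F:\R^m\to\R^n$ whose zero set
$\Omega$ is nonempty and may contain nonisolated points. The
Levenberg--Marquardt (LM) method moves from $x_k$ to $x_{k+1}=x_k+d_k$, where
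\begin{equation}\label{eq:LM}
\big(\nabla F(x_k)\nabla F(x_k)^T+\mu_kI\big)d_k=-\nabla F(x_k)F(x_k)
\end{equation}
and $\nabla F(x)\in\R^{m\times n}$ is the transposed Jacobian. We use the
adaptive parameter of \cite{AAFV},
\begin{equation}\label{eq:mu}
\mu_k:=\xi_k\|F(x_k)\|^\eta+\omega_k\|\nabla F(x_k)F(x_k)\|^\eta .
\end{equation}

Fast local convergence does not require a nonsingular Jacobian. Yamashita and
Fukushima \cite{YF} obtained a quadratic rate for $\mu_k=\|F(x_k)\|^2$ from a
local error bound, and Fan and Yuan \cite{FY} extended it to exponents in
$[1,2]$ by a singular value analysis. The rule \eqref{eq:mu} was analyzed under
H\"older metric subregularity in \cite{AAFV}; see \cite{FIS} for a survey of LM
methods. The arguments of \cite{YF,AAFV} start from the fact that the solution
of \eqref{eq:LM} minimizes a regularized least-squares model.

For large problems, \eqref{eq:LM} is solved only approximately, and this
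minimizing property is lost; see, e.g., \cite{DYF,Bao,YJM}. Symoens, Rahimi,
and Ahookhosh \cite{SRA} proposed the inexact method ILLM, which accepts any
$d_k$ whose residual in \eqref{eq:LM} has norm at most $\tau\mu_k\|d_k\|$.
Their main theorem \cite[Theorem~1]{SRA} states that ILLM converges
superlinearly under H\"older metric subregularity. (They also study a
globalized variant under different assumptions, which we do not discuss.)
Their proof quotes from \cite{Bao} three norm estimates involving the inverse
of the matrix in \eqref{eq:LM}, and uses them to bound $\|d_k\|$. A second
argument bounds the linearized residual: it splits $d_k$ into the exact
direction and an error, applies the minimizing property to the former, and
applies one of the matrix estimates to the latter.

\subsection{Contributions}

\begin{description}
\item[(i) A direct convergence proof.]
We replace the three matrix estimates, the splitting, and the minimization
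argument by one identity for the computed direction (Lemma~\ref{lem:key}). This
gives a self-contained proof of all assertions of \cite[Theorem~1]{SRA}, with
the same explicit constants (Theorem~\ref{thm:main}). The only change is the
correction of a misprinted exponent; see Remark~\ref{rem:compare}.

\item[(ii) A sharper order.]
Applied with a different comparison point, the identity improves the order of
convergence (Proposition~\ref{pro:sharp}). For example, when $\eta=1$ and both
H\"older exponents equal $1$, it gives order $2$ instead of $3/2$.
\end{description}

Identities of this kind are familiar from the theory of monotone operators
\cite{Minty} and from proximal methods with relative errors \cite{SS}. Testing
the subproblem equation against the error is also used in \cite{Hanke} for the
exact LM method on ill-posed problems, and in \cite[Lemma~2.1]{LW} for proximal
Newton steps. Our observation is that one such test supplies both estimates
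needed for ILLM, with no loss in the constants. The remaining ingredients are
known, and we include their short proofs. The comparison with a nearest
solution comes from \cite{YF}, while the bounds on $\mu_k$ and the final
induction follow \cite{AAFV,SRA}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:local} states
the method and contains the complete proof of the theorem.
Section~\ref{sec:sharp} derives the sharper order, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product,
$\|\cdot\|$ for the associated vector and operator norms, and $\B(x,r)$ for the
closed ball with center $x$ and radius $r$.

Let $x^*\in\Omega$. We call $F$ \emph{H\"older metrically subregular} of order
$\delta\in(0,1]$ at $(x^*,0)$ if, for some $\beta,r>0$,
\begin{equation}\label{eq:EB}
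\beta\dist(x,\Omega)\le\|F(x)\|^\delta,\qquad\forall x\in\B(x^*,r).
\end{equation}
We call $F$ \emph{locally H\"older gradient continuous} of order $\nu\in(0,1]$
at $x^*$ if, for some $L_H,r>0$, we have
$\|\nabla F(y)-\nabla F(x)\|\le L_H\|y-x\|^\nu$ on $\B(x^*,r)$. With
$\ell:=L_H/(1+\nu)$, integration along a segment then gives
\begin{equation}\label{eq:Taylor}
\|F(y)-F(x)-\nabla F(x)^T(y-x)\|\le\ell\|y-x\|^{1+\nu},
\qquad\forall x,y\in\B(x^*,r).
\end{equation}

\section{Local convergence of ILLM}\label{sec:local}

We first recall the method of \cite{SRA}, its assumptions, and its constants.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm ILLM}

\textbf{Input:} $x_0\in\R^m$, $\eta>0$, $\tau\in[0,1)$,
$0\le\xi_{\min}\le\xi_{\max}$, and $0\le\omega_{\min}\le\omega_{\max}$, with
$\xi_{\min}+\omega_{\min}>0$.

\textbf{For} $k=0,1,\dots$, as long as $F(x_k)\ne0$:
\begin{enumerate}
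\item Pick $\xi_k\in[\xi_{\min},\xi_{\max}]$ and
$\omega_k\in[\omega_{\min},\omega_{\max}]$, and define $\mu_k$ by
\eqref{eq:mu}.
\item Set $x_{k+1}=x_k+d_k$, where $d_k$ is any vector with
\begin{equation}\label{eq:test}
\big\|\nabla F(x_k)\big(F(x_k)+\nabla F(x_k)^Td_k\big)+\mu_kd_k\big\|
\le\tau\mu_k\|d_k\|.
\end{equation}
\end{enumerate}
\end{minipage}}
\end{center}

If the method stops at a zero of $F$, we continue the sequence with $d_k=0$.
Throughout, we write $t_k:=\dist(x_k,\Omega)$.

\begin{assumption}\label{as:local}
For a given $x^*\in\Omega$:
\begin{itemize}
\item[\textbf{(A1)}] $F$ is H\"older metrically subregular of order
$\delta\in(0,1]$ at $(x^*,0)$;
\item[\textbf{(A2)}] $F$ is locally H\"older gradient continuous of order
$\nu\in(0,1]$ at $x^*$.
\end{itemize}
\end{assumption}

\begin{remark}[Constants]\label{rem:constants}
Fix $r\in(0,2)$ for which \eqref{eq:EB} and \eqref{eq:Taylor} hold, and let
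$L_F$ be a Lipschitz constant of $F$ on $\B(x^*,r)$. Set
\[
\begin{array}{llll}
\kappa:=\frac1\delta, & a:=\xi_{\min}\beta^{\eta/\delta}, &
\tilde r:=\frac r2, & \text{if }\xi_{\min}>0,\\[2mm]
\kappa:=\frac2\delta-1, & a:=\omega_{\min}4^{-\eta}\beta^{2\eta/\delta}, &
\tilde r:=\min\Big\{\frac r2,
\big(\frac{\beta^{2/\delta}}{2\ell^2}\big)^{\frac1{2(1+\nu-1/\delta)}}\Big\}, &
\text{if }\xi_{\min}=0,
\end{array}
\]
and $b:=(\xi_{\max}+\omega_{\max}L_F^\eta)L_F^\eta$. The exponents and
coefficients of the analysis are
\begin{align*}
\delta_1&:=\min\big\{1,\,1+\nu-\tfrac{\kappa\eta}2\big\}, &
c_1&:=\tfrac1{1-\tau}\big(1+\tfrac{\ell}{2\sqrt a}\big),\\
\delta_2&:=\delta\min\big\{\delta_1(1+\nu),\,\delta_1+\tfrac\eta2\big\}, &
K&:=\sqrt{\ell^2+b}+\tfrac\tau2c_1\sqrt b+\ell c_1^{1+\nu}.
\end{align*}
Finally, $c_2$ denotes $K^\delta/\beta$ or any larger number.
\end{remark}

The admissible range of $\eta$ is
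\begin{equation}\label{eq:range}
\tfrac{2(1-\delta)}{\delta}<\eta<\overline\eta:=
\min\Big\{\tfrac2\kappa\big(1+\nu-\tfrac1{\delta(1+\nu)}\big),\
\tfrac2{\kappa-1}\big(1+\nu-\tfrac1\delta\big)\Big\},
\end{equation}
where the second entry is $+\infty$ if $\kappa=1$, that is, if $\delta=1$.
Since this entry must be positive, \eqref{eq:range} implies $\delta(1+\nu)>1$.
It also implies $\delta_2>1$, and hence $\delta_1>0$. Indeed, if $\delta_1=1$,
this follows from $\delta(1+\nu)>1$ and the lower bound on $\eta$. If
$\delta_1<1$, the two upper bounds on $\eta$ are rearrangements of
$\delta\delta_1(1+\nu)>1$ and $\delta(\delta_1+\eta/2)>1$.

The following lemma contains all the linear algebra we need. It compares an
inexact direction $d$ with an arbitrary vector $e$.

\begin{lemma}\label{lem:key}
Let $A\in\R^{m\times n}$, $f\in\R^n$, $d,e\in\R^m$, $\mu>0$, and
$\tau\in[0,1)$. Put
\[
p:=f+A^Td,\qquad w:=f+A^Te,\qquad Q:=\big(\|w\|^2+\mu\|e\|^2\big)^{1/2}.
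\]
If $\|Ap+\mu d\|\le\tau\mu\|d\|$, then
\[
\|p\|\le Q+\frac\tau2\sqrt\mu\,\|d\|
\qquad\text{and}\qquad
(1-\tau)\|d\|\le\|e\|+\frac{\|w\|}{2\sqrt\mu}.
\]
\end{lemma}

\begin{proof}
Write $Ap+\mu d=\mu s$, so that $\|s\|\le\tau\|d\|$. Since $A^T(d-e)=p-w$,
taking the inner product with $d-e$ gives
\begin{equation}\label{eq:identity}
\langle p,p-w\rangle+\mu\langle d-s,d-e\rangle=0 .
\end{equation}
By $4\langle u,v\rangle=\|u+v\|^2-\|u-v\|^2$ and the triangle inequality in
$\R^{n+m}$,
\[
\|2p-w\|^2+\mu\|2d-e-s\|^2=\|w\|^2+\mu\|e-s\|^2
\le\big(Q+\tau\sqrt\mu\,\|d\|\big)^2 .
\]
Keeping one term on the left at a time, we obtain
\[
2\|p\|\le\|w\|+Q+\tau\sqrt\mu\,\|d\|,\qquad
2\|d\|\le\|e\|+Q/\sqrt\mu+2\tau\|d\|.
\]
Both claims now follow from $\|w\|\le Q\le\|w\|+\sqrt\mu\,\|e\|$.
\end{proof}

Geometrically, \eqref{eq:identity} places $(p,\sqrt\mu\,d)$ on the sphere whose
diameter joins $(0,\sqrt\mu\,s)$ to $(w,\sqrt\mu\,e)$. The residual test
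controls the first endpoint, and the second is small when $e$ leads to a nearby
solution. This choice of $e$ gives the estimates for one iteration.

\begin{proposition}\label{pro:step}
Let Assumption~\ref{as:local} and \eqref{eq:range} hold, and let
$x_k\in\B(x^*,\tilde r)$. Then $\|d_k\|\le c_1t_k^{\delta_1}$. If moreover
$x_{k+1}\in\B(x^*,r)$, then $t_{k+1}\le c_2t_k^{\delta_2}$.
\end{proposition}

\begin{proof}
We may suppose that $t:=t_k>0$. Note that $t\le\tilde r<1$. Let $x_k+e$ be a
point of $\Omega$ nearest to $x_k$. It lies in
$\B(x^*,2\tilde r)\subseteq\B(x^*,r)$. We use the notation of
Lemma~\ref{lem:key} with $A=\nabla F(x_k)$, $f=F(x_k)$, $d=d_k$, and
$\mu=\mu_k$. By \eqref{eq:EB}, \eqref{eq:Taylor}, and Lipschitz continuity,
\[
\|e\|=t,\qquad\|w\|\le\ell t^{1+\nu},\qquad
(\beta t)^{1/\delta}\le\|f\|\le L_Ft,\qquad\|A\|\le L_F .
\]
These bounds and \eqref{eq:mu} give
\begin{equation}\label{eq:mubounds}
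a\,t^{\kappa\eta}\le\mu\le b\,t^\eta .
\end{equation}
Only the lower bound for $\xi_{\min}=0$ is not immediate. In that case,
$t\le\tilde r$ ensures $\ell^2t^{2+2\nu}\le\frac12(\beta t)^{2/\delta}$, and the
bound follows from
\[
2t\|Af\|\ge-2\langle f,A^Te\rangle\ge\|f\|^2-\|w\|^2
\ge\tfrac12(\beta t)^{2/\delta}.
\]

By \eqref{eq:test}, Lemma~\ref{lem:key} applies. Its second inequality yields
\[
\|d\|\le\tfrac1{1-\tau}\Big(t+\tfrac{\ell}{2\sqrt a}\,t^{1+\nu-\kappa\eta/2}\Big)
\le c_1t^{\delta_1}.
\]
If $x_{k+1}\in\B(x^*,r)$, then \eqref{eq:EB} and \eqref{eq:Taylor} give
\begin{equation}\label{eq:next}
(\beta t_{k+1})^{1/\delta}\le\|F(x_{k+1})\|\le\|p\|+\ell\|d\|^{1+\nu}.
\end{equation}
By the first inequality of the lemma, the right-hand side is at most
\[
\big(\ell^2t^{2+2\nu}+b\,t^{2+\eta}\big)^{1/2}
+\tfrac\tau2c_1\sqrt b\;t^{\delta_1+\eta/2}
+\ell c_1^{1+\nu}t^{\delta_1(1+\nu)}\le K\,t^{\delta_2/\delta},
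\]
where we used $t<1$ and $\delta_1\le1$. Hence $t_{k+1}\le c_2t^{\delta_2}$.
\end{proof}

It remains to keep the iterates in $\B(x^*,\tilde r)$. As in \cite{SRA}, let
\begin{equation}\label{eq:radius}
\sigma:=\sum_{i=1}^\infty2^{-\delta_1\delta_2^i},\qquad
\overline r:=\min\bigg\{\frac12c_2^{-1/(\delta_2-1)},\
\Big(\frac{\tilde r}{1+c_1+2^{\delta_1}c_1\sigma}\Big)^{1/\delta_1}\bigg\}.
\end{equation}
Since $\delta_1>0$ and $\delta_2>1$, we have $\sigma<\infty$ and
$0<\overline r<1$.

\begin{theorem}[Superlinear convergence of ILLM]\label{thm:main}
Let Assumption~\ref{as:local} and \eqref{eq:range} hold. Every sequence
$\{x_k\}_{k\ge0}$ generated by ILLM from $x_0\in\B(x^*,\overline r)$ has the
following properties:
\begin{itemize}
\item[(a)] $\dist(x_k,\Omega)\to0$ with order $\delta_2>1$, namely
\[
\dist(x_{k+1},\Omega)\le c_2\dist(x_k,\Omega)^{\delta_2},\qquad\forall k\ge0;
\]
\item[(b)] $x_k$ converges to a point
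$\overline x\in\Omega\cap\B(x^*,\tilde r)$;
\item[(c)] if $\kappa\eta\le2\nu$, then
$\|x_k-\overline x\|\le2c_1c_2\|x_{k-1}-\overline x\|^{\delta_2}$ for all large
$k$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $u_k:=2\overline r\,2^{-\delta_2^k}$ and
$R_k:=c_1\sum_{i\ge k}u_i^{\delta_1}$. Then $u_0=\overline r$, and the two
bounds on $\overline r$ in \eqref{eq:radius} give
\[
c_2u_k^{\delta_2}\le u_{k+1},\qquad
\overline r+R_0\le(1+c_1+2^{\delta_1}c_1\sigma)\,\overline r^{\,\delta_1}
\le\tilde r .
\]
We claim that, for all $k$,
\[
\|x_k-x^*\|+R_k\le\tilde r\qquad\text{and}\qquad t_k\le u_k .
\]
Both inequalities hold for $k=0$. If they hold for $k$, then
Proposition~\ref{pro:step} gives $\|d_k\|\le R_k-R_{k+1}$, which implies the
first one for $k+1$. In particular, $x_{k+1}\in\B(x^*,\tilde r)$, so the
proposition also gives $t_{k+1}\le c_2t_k^{\delta_2}\le u_{k+1}$. This proves
the claim and, as $u_k\to0$, Assertion~(a). Assertion~(b) follows because
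$\sum_k\|d_k\|\le R_0$ and $\Omega$ is closed.

In Assertion~(c), we have $\delta_1=1$. By (a), $t_{i+1}\le t_i/2$ for all
large $i$. Hence, for large $k$,
\[
\|x_k-\overline x\|\le c_1\sum_{i\ge k}t_i\le2c_1t_k
\le2c_1c_2t_{k-1}^{\delta_2}\le2c_1c_2\|x_{k-1}-\overline x\|^{\delta_2}.
\qedhere
\]
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
Substituting the values of $\kappa$, $a$, and $\ell$ shows that $\tilde r$,
$\delta_1$, $\delta_2$, $c_1$, and $\overline\eta$ are exactly the constants of
\cite{SRA}, and that the hypothesis of \cite[Theorem~1(c)]{SRA} is
$\kappa\eta<2\nu$. That theorem also assumes $\tau<1/2$ and a separate lower
bound on $\nu$, which we did not need to impose.

The constant $c_2$ is printed in \cite{SRA} as $K^{1/\delta}/\beta$, although
the proof there produces $K^\delta/\beta$. Theorem~\ref{thm:main} allows any
$c_2\ge K^\delta/\beta$, so it covers the printed value whenever $\delta=1$ or
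$K\ge1$. In the remaining case, the statement with the printed value can be
false; see the Appendix.
\end{remark}

\section{A sharper order of convergence}\label{sec:sharp}

The proof of Theorem~\ref{thm:main} used a solution nearest to $x_k$. Since
\eqref{eq:identity} holds for every $e$, we may also use a solution nearest to
$x_{k+1}$, which gives the following by-product.

\begin{proposition}\label{pro:sharp}
In the setting of Theorem~\ref{thm:main}, we have
$t_{k+1}=\mathcal O(t_k^{\delta_3})$, where
\[
\delta_3:=\delta\min\Big\{\delta_1(1+\nu),\ \frac{\delta_1+\eta}{2-\delta}\Big\}
\ge\delta_2 .
\]
\end{proposition}

\begin{proof}
We may suppose that $t_k,t_{k+1}>0$. Keep $A,f,d,\mu$ as in the proof of
Proposition~\ref{pro:step}, but let $x_k+e\in\B(x^*,r)$ be a point of $\Omega$
nearest to $x_{k+1}$. Then $\|d-e\|=t_{k+1}$, so
$\|e\|=\mathcal O(t_k^{\delta_1})$, and \eqref{eq:Taylor} gives
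$\|w\|=\mathcal O(t_k^{\delta_1(1+\nu)})$. By \eqref{eq:identity},
\[
\|p\|\big(\|p\|-\|w\|\big)\le2\mu\|d\|t_{k+1},
\qquad\text{whence}\qquad
\|p\|\le\|w\|+\big(2\mu\|d\|t_{k+1}\big)^{1/2}.
\]
Inserting this in \eqref{eq:next} and using \eqref{eq:mubounds}, we find a
constant $C$, independent of $k$, such that
\[
t_{k+1}^{1/\delta}\le C\max\Big\{t_k^{\delta_1(1+\nu)},\
\big(t_k^{\delta_1+\eta}\,t_{k+1}\big)^{1/2}\Big\}.
\]
Solving for $t_{k+1}$ in each case proves the estimate. Finally,
$\delta_3\ge\delta_2$ because, by \eqref{eq:range},
\[
\delta_1+\eta-(2-\delta)\big(\delta_1+\tfrac\eta2\big)
=\tfrac{\delta\eta}2-(1-\delta)\delta_1>0 . \qedhere
\]
\end{proof}

For $\delta=\nu=1$ and $\eta\in[1,2]$, we get $\delta_3=2$, whereas
$\delta_2=1+\eta/2$. Thus ILLM retains the quadratic rate that \cite{FY}
obtained for exact directions. For exact directions in the H\"older setting,
\cite[Proposition~4]{AAFV} also uses a solution nearest to $x_{k+1}$ and obtains
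the order $\frac\delta{2-\delta}\min\{\delta_1(1+\nu),\delta_1+\eta\}$, which is
at most $\delta_3$.

\section{Conclusions}\label{sec:conclusion}

We derived the local convergence theorem for ILLM from the identity
\eqref{eq:identity}, which every computed direction satisfies. The inexactness
enters only through the vector $s$, so the exact direction never has to be
introduced. The argument preserves the explicit constants and, with a second
choice of comparison point, sharpens the order of convergence.

\section*{Appendix}

We show that the exponent in the printed value of $c_2$ has to be corrected.
Let $F(x)=\varepsilon x$ on $\R$, with $\varepsilon>0$ and $x^*=0$. Take
\begin{gather*}
r=\nu=\eta=1,\qquad\delta=\tfrac9{10},\qquad\tau=\tfrac14,\qquad
\beta=\varepsilon^\delta,\qquad L_F=L_H=\varepsilon,\\
[\xi_{\min},\xi_{\max}]=[\varepsilon,2\varepsilon],\qquad
[\omega_{\min},\omega_{\max}]=[0,1].
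\end{gather*}
All hypotheses of \cite[Theorem~1]{SRA} hold, with $\delta_1=1$,
$\delta_2=27/20$, $c_1=5/3$, and $K$ a fixed multiple of $\varepsilon$. As
$\varepsilon\to0$, the printed value $K^{1/\delta}/\beta$ tends to $0$, and the
corresponding radius $\overline r$ is eventually a positive constant. However,
for a fixed small $x_0>0$, the exact step with $\xi_0=\varepsilon$ and
$\omega_0=0$ gives $x_1=x_0^2/(1+x_0)>0$ for every $\varepsilon$. With the
printed value, Assertion~(a) therefore fails at $k=0$ once $\varepsilon$ is
small.

\end{document}
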